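# A direct proof of multi-policy improvement for constrained Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of Chang's multi-policy improvement theorem for finite discounted constrained Markov decision processes with an arbitrary fixed initial distribution. Feasibility and improvement are obtained together. The largest violation of the two desired statewise bounds is at most a discounted copy of itself, so it cannot be positive. Beyond the one-step equations of a policy, the proof uses only that an average does not exceed a maximum. We also deduce that the associated random search, started at a feasible policy, reaches the optimal set almost surely and at a geometric rate, provided that this set has positive sampling probability.

*Keywords:* Markov decision processes; Policy improvement; Constrained optimization; Maximum principle

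## 1. Introduction

Let $X$ be the finite state set of a constrained Markov decision process (CMDP), and let $A(x)$ be the finite nonempty set of actions available at $x\in X$. Action $a\in A(x)$ earns a reward $R(x,a)\in\mathbb R$, incurs a cost $D(x,a)\in\mathbb R$, and leads to state $y$ with probability $P^a_{xy}$. A policy $\pi$ selects an action $\pi(x)\in A(x)$ at every state, and $\Pi$ is the set of policies. For discount factors $\gamma,\beta\in(0,1)$, which may differ, put

$$V^\pi(x):=E\Big[\sum_{t=0}^\infty\gamma^tR(X_t,\pi(X_t))\Big],\qquad J^\pi(x):=E\Big[\sum_{t=0}^\infty\beta^tD(X_t,\pi(X_t))\Big],$$

where $\{X_t\}$ is the Markov chain that starts at $x$ and follows $\pi$.

Fix any distribution $\delta$ on $X$, and write $w_\delta=\sum_{x}\delta(x)w(x)$ for $w:X\to\mathbb R$. Given a budget function $\kappa:X\to\mathbb R$, the *feasible* policies are the members of

$$\Pi_f=\{\pi\in\Pi: J^\pi_\delta\le\kappa_\delta\}.$$

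We assume $\Pi_f\ne\emptyset$. The goal is to maximize $V^\pi_\delta$ over $\Pi_f$.

Constrained optimization over such non-randomized policies is NP-hard in general (Feinberg, 2000). Chang (2015) proposed a random search for it. The search rests on his Theorem 1, which turns any nonempty set of feasible policies into one feasible policy that is no worse than any of them. The construction restricts the improvement step of Howard (1960) to actions whose extra cost is covered by the unused budget. Restrictions of this kind go back to Chang (2006, 2014).

We know of two standard routes from such one-step conditions to bounds on values. The first is the operator argument of discounted dynamic programming (Blackwell, 1965). One shows that the evaluation operator of the new policy is monotone and contracting, propagates an inequality through its iterates by induction, and identifies their limit with the value of that policy. Chow, Nachum, Duenez-Guzman, and Ghavamzadeh (2018, Section 3) establish feasibility in this way. Their Proposition 1, on safe policy iteration in transient models, is the closest later counterpart of Chang's theorem known to us. Sikchi, Zhou, and Held (2021) use its discounted form, with the same slack as below, and Chang (2023) also argues through evaluation operators. The second route writes a difference of values as $(I-\gamma P)^{-1}$ applied to a one-step difference, where $P$ is the transition matrix of a policy (see, e.g., Scherrer, 2013). One must then show that this inverse exists and is nonnegative, usually by a Neumann series, and compute row sums to account for the slack.

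In this note we prove Chang's theorem, under its original hypotheses, by examining one transition out of one state. No operator, induction, limit of iterates or matrix inverse is needed, and no auxiliary lemma is invoked. Looking at an extremal coordinate is a classical device. It underlies the discrete maximum principle and the theory of diagonally dominant matrices (Collatz, 1952; Taussky, 1949), and it is folklore for unconstrained discounted problems. Our contribution is only to arrange the constrained theorem so that a single use of this device proves both of its assertions.

Our source is the text of Chang (2015) up to and including the statement of its Theorem 1. We have not seen the proof printed after it, so our comparison is with the two routes above.

## 2. Multi-policy improvement

Splitting off the term $t=0$ in the definitions of $V^\pi$ and $J^\pi$ gives, for all $\pi\in\Pi$ and $x\in X$,

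$$V^\pi(x)=R(x,\pi(x))+\gamma\sum_{y}P^{\pi(x)}_{xy}V^\pi(y),\qquad J^\pi(x)=D(x,\pi(x))+\beta\sum_{y}P^{\pi(x)}_{xy}J^\pi(y).\tag{1}$$

We recall Chang's construction. For $\pi\in\Pi_f$, let $A_{J^\pi}(x)$ consist of the actions $a\in A(x)$ with

$$D(x,a)+\beta\sum_{y}P^a_{xy}J^\pi(y)\le J^\pi(x)+(1-\beta)(\kappa_\delta-J^\pi_\delta).\tag{2}$$

This set contains $\pi(x)$, by (1) and $J^\pi_\delta\le\kappa_\delta$. We may therefore choose

$$\phi_\pi(x)\in\operatorname*{arg\,max}_{a\in A_{J^\pi}(x)}\Big(R(x,a)+\gamma\sum_{y}P^a_{xy}V^\pi(y)\Big),\qquad x\in X.\tag{3}$$

For a nonempty set $\Lambda\subseteq\Pi_f$, choose

$$\psi\in\operatorname*{arg\,max}_{\phi\in\{\phi_\pi:\,\pi\in\Lambda\}}V^\phi_\delta.\tag{4}$$

Ties in (3) and (4) may be broken in any way.

**Theorem 1** (Chang, 2015). *For every initial distribution $\delta$ and every nonempty $\Lambda\subseteq\Pi_f$, the policy $\psi$ in (4) is feasible and satisfies $V^\psi_\delta\ge\max_{\pi\in\Lambda}V^\pi_\delta$.*

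**Proof.** Fix $\pi\in\Lambda$, and write $\phi=\phi_\pi$ and $s=\kappa_\delta-J^\pi_\delta$. Let $m$ be the largest of the $2|X|$ numbers

$$J^\phi(x)-J^\pi(x)-s,\qquad V^\pi(x)-V^\phi(x),\qquad x\in X.$$

Take a state $x$ at which $m$ is attained, and put $a=\phi(x)$.

If $m=J^\phi(x)-J^\pi(x)-s$, expand $J^\phi(x)$ by (1) and bound $D(x,a)$ by (2). This gives

$$m\le\beta\sum_yP^a_{xy}\big(J^\phi(y)-J^\pi(y)-s\big)\le\beta m.$$

Otherwise $m=V^\pi(x)-V^\phi(x)$. Since $\pi(x)$ competes in (3), we have $V^\pi(x)\le R(x,a)+\gamma\sum_yP^a_{xy}V^\pi(y)$. Subtracting equation (1) for $V^\phi(x)$ gives

$$m\le\gamma\sum_yP^a_{xy}\big(V^\pi(y)-V^\phi(y)\big)\le\gamma m.$$

In either case $m\le0$, so $J^\phi\le J^\pi+s$ and $V^\phi\ge V^\pi$ at every state. Averaging over $\delta$ yields $J^{\phi_\pi}_\delta\le\kappa_\delta$ and $V^{\phi_\pi}_\delta\ge V^\pi_\delta$ for every $\pi\in\Lambda$. The theorem follows because $\psi$ is a best one of the policies $\phi_\pi$. $\square$

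As in Chang (2015), $\delta$ is arbitrary but is fixed before $\Pi_f$ and $\psi$ are formed. This order is necessary. Take two absorbing states with actions $\{0,1\}$, rewards $(1-\gamma)a$ and costs $(1-\beta)a$, so that $V^\pi=J^\pi=\pi$. For uniform $\delta$ and $\kappa\equiv1/2$, the policies $(1,0)$ and $(0,1)$ are feasible. The only policy as good as both from every initial distribution is $(1,1)$, which is infeasible.

## 3. Random search

For completeness we derive the convergence of the search outlined in the introduction of Chang (2015), using the usual argument for pure random search. Fix an integer $N\ge1$, a distribution $d$ on $\Pi$, and a starting policy $\pi^*_{-1}\in\Pi_f$. At iteration $k=0,1,\dots$, draw $N$ policies from $d$, independently of each other and of the past. Let $\Lambda_k$ consist of $\pi^*_{k-1}$ and the feasible draws, and let $\pi^*_k$ be the policy (4) for $\Lambda=\Lambda_k$. Denote the set of optimal feasible policies by $\Pi^*$.

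**Corollary 1.** *Suppose that $p:=d(\Pi^*)>0$. Then every $\pi^*_k$ is feasible, $V^{\pi^*_k}_\delta$ is nondecreasing in $k$, and*

$$\Pr\{\pi^*_k\notin\Pi^*\}\le(1-p)^{N(k+1)}.\tag{5}$$

*With probability one, $\pi^*_k\in\Pi^*$ for all large $k$.*

**Proof.** Theorem 1 gives feasibility and monotonicity. It also shows that once a member of $\Pi^*$ is drawn, the current iterate and all later ones are optimal. The first $N(k+1)$ draws all miss $\Pi^*$ with probability $(1-p)^{N(k+1)}$, which tends to zero. $\square$

If $\pi^*_{k-1}$ is retained whenever (4) brings no strict gain, the same proof shows that the sequence is almost surely eventually constant.

A newly drawn feasible policy can beat $\pi^*_k$ only if $\pi^*_k\notin\Pi^*$, so (5) also bounds the probability of that event. Chang (2015) announces the rate $O(N^{-k})$ for this probability. That rate follows from (5) when $(1-p)^N\le1/N$. For the search as formulated here, it does not hold unconditionally.

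**Example 1.** Fix $N\ge2$, and let $X=\{1,2\}$, $\delta(1)=1$ and $\kappa\equiv1$. Every transition leads to state 2, whose only action has zero reward and cost. State 1 has $4N$ actions. One of them, $b$, has reward and cost 1, and the others have reward and cost 0. All policies are feasible, and only the one that uses $b$ is optimal.

A suboptimal $\pi$ has $J^\pi\equiv0$, so condition (2) for $b$ reads $1\le1-\beta$ and fails. Hence $\phi_\pi$ is suboptimal too. From a suboptimal start, $\pi^*_k$ is therefore optimal exactly when the optimal policy has been drawn, and (5) holds with equality. For uniform $d$ we have $p=1/(4N)$, and a fresh draw beats $\pi^*_k$ with probability

$$p(1-p)^{N(k+1)}\ge p\,(3/4)^{k+1},$$

by Bernoulli's inequality. This is not $O(N^{-k})$ as $k\to\infty$.

## 4. Concluding remarks

The factor $1-\beta$ in (2) is what lets the slack enter the average in the proof of Theorem 1, since $(1-\beta)s-s=-\beta s$. The maximization in (3) is used only to compare $\phi_\pi(x)$ with $\pi(x)$, so any action satisfying (2) that scores at least as well as $\pi(x)$ would serve. The proof also covers finitely many constraints, each with its own discount factor in $(0,1)$. One imposes (2) for each constraint and includes its $|X|$ cost differences in the definition of $m$.
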